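# MASS-IQ: Optimal Approximation of Positive and Negative Shapley Interaction Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions are commonly displayed by adding up positive and negative scores separately. For the Shapley interaction index (SII), the estimator SHAP-IQ recovers the signed sum exactly, but sampling noise inflates the two parts. We determine, up to constant factors, how accurately any algorithm can estimate these parts from $K$ evaluations of a bounded game on $d$ features. One formula covers the Shapley value, SII, Banzhaf interactions, and the top order of the Shapley-Taylor and Faithful Shapley indices, at every fixed order $s$ and every polynomial budget. The lower bound holds for adaptive algorithms, and a non-adaptive estimator, MASS-IQ, attains it. An error of $\varepsilon$ times the largest possible value costs $\Theta(d^s/(\varepsilon^2\log d))$ evaluations for the Faithful Shapley index and $d^{2-\Theta(\varepsilon)}$ for pairwise SII. For SII of order $s\ge3$ the cost is independent of $d$, whereas summing SHAP-IQ estimates requires $\Omega(d^s)$ evaluations.

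## 1 Introduction

A model with $d$ features has $\binom ds$ interaction scores of order $s$, which are too many to inspect individually. Bordt and von Luxburg [1] therefore draw, for each feature, one bar for its positive scores and one for its negative scores.

Fumagalli et al. [2] introduced SHAP-IQ, an unbiased estimator of all scores, and made two contrasting observations about sums of its estimates. For the Shapley interaction index (SII) and the Shapley-Taylor index (STI), the *signed* sum is unaffected by sampling, a property they call s-efficiency [2, Theorem 4.7]. The *positive and negative* bars, however, are so sensitive to noise that they found it better to remove the sampling step altogether [2, Section 5.1].

In this work, we determine how much of this difficulty is due to SHAP-IQ and how much is unavoidable. The question does not reduce to the approximation of individual scores, since a sum of absolute values can be estimated more accurately than its terms.

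**Contribution.** Our main results are as follows.

- We find the minimax error for the absolute, positive and negative interaction mass, for a class of indices containing the standard ones (Theorem 4.1 and Corollary 4.2).
- We construct an estimator, MASS-IQ, that attains this error (Definition 4.5).
- We prove that summing SHAP-IQ estimates is suboptimal for all sampling weights. For SII with $s\ge3$ and $K\ge d^s$, it loses a factor of order at least $d^{s/2-1}\sqrt{\log d}$ (Theorem 4.6).
- We find the minimax error for a single bar. For the Faithful Shapley index (FSI), one sample gives all bars at this error (Theorem 4.7).

## 2 Related Work

SII [3], STI [4] and FSI [5] extend the Shapley value (SV) to groups of features. After SHAP-IQ, their approximation was improved by stratification [6], regression [7] and proxy models [8]. Thies et al. [8] also bound the variance of SHAP-IQ under size-uniform sampling, and [9] approximates a preselected set of scores. Uribarri and Matakos [10] prove lower bounds for exact computation on games of bounded interaction order. These works concern the scores themselves. We are not aware of an earlier lower bound or optimal estimator for their absolute sum.

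The closest results come from statistics. Lepski, Nemirovski and Spokoiny [11] estimate an $L_1$ norm through a trigonometric approximation of the absolute value, and obtain lower bounds from two priors. Cai and Low [12] show that the average absolute value of $n$ normal means has minimax squared error of order $1/\log n$. Valiant and Valiant [13] find a similar logarithmic saving for entropy. We follow their general strategy, but in these models the observations are given, whereas our algorithms choose them. That choice can matter greatly: the sum of *squared* degree-one Fourier coefficients can be estimated with a number of queries independent of $d$ [14].

We also borrow several tools. The lower bound uses band-limited priors, familiar from deconvolution [15], and replaces random coefficients one at a time, as in the non-adaptive lower bound of [16]. The upper bound uses the Poisson product estimator [17] and a multilevel allocation of samples [18].

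## 3 Interaction Indices and Interaction Mass

**Notations.** A game is a function $\nu:\mathcal P(D)\to[-1,1]$ with $D=\{1,\dots,d\}$. Sums over $S$ range over the $n:=\binom ds$ sets of size $s$. As in [2], $\mathcal T_k:=\{T\subseteq D:k\le|T|\le d-k\}$. For $x\in(0,1)$ we write $v:=x(1-x)$, and under $\mathbb E_x$ the set $T$ contains each feature independently with probability $x$.

**Definition 3.1 (Regular index).** A probability measure $\rho$ on $(0,1)$ defines the cardinal-probabilistic interaction index [19]
$$I_\nu(S):=\sum_{T\subseteq D}\gamma_S(T)\nu(T),\qquad \gamma_S(T):=(-1)^{|S\setminus T|}m(|T\setminus S|),\qquad m(t):=\int x^t(1-x)^{d-s-t}\,d\rho .$$
The index is *regular* if, for some $C_\rho\ge1$,
$$\rho(v\le\delta u)\le C_\rho\,\delta\,\rho(v\le u)\qquad\text{for all }0<\delta\le1,\ 0<u\le\tfrac14. \tag{1}$$

The uniform measure gives SII, and the SV when $s=1$. The laws $\mathrm{Beta}(1,s)$ and $\mathrm{Beta}(s,s)$ give the top order of STI and FSI. The point mass at $1/2$ gives the Banzhaf index. All of them are regular, because $\mathrm{Beta}(b_1,b_2)$ has $\rho(v\le u)\asymp u^{\min(b_1,b_2)}$ and (1) is immediate for the point mass.

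**Definition 3.2 (Interaction mass).** The absolute, positive and negative mass are
$$A(\nu):=\frac1n\sum_S|I_\nu(S)|,\qquad A^\pm(\nu):=\frac1n\sum_S\max(\pm I_\nu(S),0).$$
The *bars* $A_i^\pm(\nu)$ are the averages of $\max(\pm I_\nu(S),0)$ over the sets $S\ni i$.

The minimax error is
$$R(K):=\inf_{\hat A}\sup_\nu\mathbb E|\hat A-A(\nu)|,$$
where the infimum ranges over randomized adaptive algorithms making at most $K$ evaluations.

Throughout, we fix $s\ge1$, a regular $\rho$ and an arbitrary integer $a\ge s$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $s,\rho,a$. We assume that $d$ is sufficiently large and $3\le K\le d^a$, and we put $N:=K\log K$.

**Multilinear extension.** Let $f(y):=\mathbb E\,\nu(T)$, where feature $i$ is included independently with probability $y_i$. The following facts are standard [19, 20]. The derivative $\partial_Sf$ is bounded by $2^s$ and does not depend on the coordinates in $S$. If those coordinates all equal $x$, then
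$$\partial_Sf(y)=\mathbb E[\nu(T)\eta_S^x(T)],\qquad \eta^x_S(T):=v^{-|S|}\prod_{i\in S}(\mathbf 1(i\in T)-x). \tag{2}$$
Moreover, $I_\nu(S)=\int\partial_Sf(x\mathbf 1)\,d\rho$. The functions $\chi_U^x:=v^{|U|/2}\eta_U^x$, $U\subseteq D$, are orthonormal under $\mathbb E_x$. With $\hat\nu_x(U):=\mathbb E_x[\nu\chi^x_U]$,
$$f(y)=\sum_{U\subseteq D}\hat\nu_x(U)\,v^{-|U|/2}\prod_{i\in U}(y_i-x),\qquad\sum_U\hat\nu_x(U)^2\le1. \tag{3}$$
The Cauchy–Schwarz inequality then gives
$$\frac1n\sum_S|\partial_Sf(x\mathbf 1)|\le\min\{2^s,(nv^s)^{-1/2}\}\lesssim(1+(dv)^s)^{-1/2}. \tag{4}$$

## 4 MASS-IQ: Optimal Approximation of Interaction Mass

We first state the minimax error (Section 4.1), then construct the estimator (Section 4.2), and finally return to SHAP-IQ and the bars (Section 4.3). The proofs are in the appendix.

### 4.1 The Minimax Error

**Theorem 4.1.** *For every regular index,*
$$R(K)\asymp\Phi(K):=\int\frac{d\rho(x)}{\sqrt{(d\,x(1-x))^s+K\log K}} .$$
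*The same holds for $A^+$ and $A^-$. A non-adaptive algorithm attains the upper bound.*

Let $A_{\max}:=\sup_\nu A(\nu)$, which is the worst-case error of always answering zero.

**Corollary 4.2.** *The following rates hold up to constant factors. In the last column, $\varepsilon$ is fixed and sufficiently small, and $d$ is large in terms of $\varepsilon$.*

| Index | $A_{\max}$ | $R(K)$, $N\le d^s$ | $R(K)$, $N\ge d^s$ | Budget for error $\varepsilon A_{\max}$ |
|---|---|---|---|---|
| SV, FSI, Banzhaf | $d^{-s/2}$ | $d^{-s/2}$ | $N^{-1/2}$ | $d^s/(\varepsilon^2\log d)$ |
| SII, STI, $s=2$ | $(\log d)/d$ | $\log(2d^2/N)/d$ | $N^{-1/2}$ | $d^{2-\Theta(\varepsilon)}$ |
| SII, STI, $s\ge3$ | $1/d$ | $N^{1/s-1/2}/d$ | $N^{-1/2}$ | $\varepsilon^{-2s/(s-2)}/\log(1/\varepsilon)$ |

Banzhaf interactions are $2^s$ times the usual Fourier coefficients. The first row therefore also shows that estimating the level-$s$ Fourier $\ell_1$ norm of a bounded function to within $\varepsilon d^{s/2}$ takes $\Theta(d^s/(\varepsilon^2\log d))$ membership queries.

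The hard games have random values whose means come from the sine of a degree-$s$ polynomial. The acceptance probability of any adaptive test is then an entire function of each coefficient, with growth controlled by $K$. A contour shift shows that the test cannot detect oscillations of the prior on a scale much finer than $N^{-1/2}$. The absolute value, which has a corner at zero, does detect them.

### 4.2 The MASS-IQ Estimator

MASS-IQ estimates the characteristic function of a randomly chosen score and inserts it into the Fourier series of the absolute value. The first ingredient turns unbiased estimates of scores into unbiased estimates of their exponentials.

**Lemma 4.3.** *Let $X\in\mathbb R^M$ have mean $\theta$ and satisfy $\mathbb E XX^\top\preceq\mathrm{Id}$. Draw a $\mathrm{Poisson}(\lambda)$ number of independent copies $X^1,X^2,\dots$, and for real $\xi$ put*
$$P(\xi):=\frac1M\sum_{j=1}^M\prod_{l}\Big(1+\frac{\mathrm i\xi X^l_j}{\lambda}\Big).$$
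*Then $\mathbb EP(\xi)=\frac1M\sum_je^{\mathrm i\xi\theta_j}$ and $\mathbb E|P(\xi)-\mathbb EP(\xi)|^2\le(e^{\xi^2/\lambda}-1)/M$.*

The second ingredient estimates many scores at once, at the cost of one. Put
$$\tau:=\min\{N^{1/s},d/4\},\qquad W:=\rho(dv\le\tau),\qquad M:=\lfloor\tau^{1/4}\rfloor .$$
A *batch* is a uniformly random tuple of pairwise disjoint sets $S_1,\dots,S_M$ of size $s$.

**Lemma 4.4.** *Suppose that $W>0$ and that $K$ exceeds a sufficiently large constant $K_0$. There is a known $\sigma\asymp W$ such that the truncated scores*
$$\theta(S):=\frac1\sigma\int_{dv\le\tau}\partial_Sf(x\mathbf 1)\,d\rho$$
*lie in $[-1,1]$ and the following holds. Given a batch, two non-adaptive evaluations yield a vector $X\in\mathbb R^M$ with $\mathbb E[XX^\top\mid\text{batch}]\preceq\mathrm{Id}$. Its conditional mean $\tilde\theta$ satisfies $\mathbb E|\tilde\theta_j-\theta(S_j)|\lesssim1/N$ for every $j$.*

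Let $\psi(\theta)$ be $|\theta|$ or $\max(\pm\theta,0)$, according to the target. Extend it from $[-1,1]$ to a continuous, piecewise linear, $2\pi$-periodic function. Then $\psi(\theta)=\sum_{\xi\in\mathbb Z}c_\xi e^{\mathrm i\xi\theta}$, where $|c_\xi|\lesssim\xi^{-2}$ for $\xi\ne0$.

**Definition 4.5 (MASS-IQ).** If $W=0$ or $K\le K_0$, return $0$. Otherwise let $L$ be the largest integer with $4^L\le K(\log M)/16$. For $l=0,\dots,L$:

1. Draw $n_l:=\lceil4^{L-l}M^{-1/4}\rceil$ independent batches.
2. For each batch, form $P$ from the vectors of Lemma 4.4, with $\lambda_l:=2\cdot4^l/\log M$.
3. For integers $2^{l-1}<|\xi|\le2^l$, let $\hat\varphi(\xi)$ be the average of $P(\xi)$ over these batches.

Return $\sigma\,\mathrm{Re}\big(c_0+\sum_{1\le|\xi|\le2^L}c_\xi\hat\varphi(\xi)\big)$. The Poisson counts are drawn first. If they require more than $K$ evaluations, return $0$ instead.

### 4.3 SHAP-IQ and the Bars of a Feature

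SHAP-IQ evaluates every coalition outside $\mathcal T_{k_0}$. It then draws $K'\ge1$ coalitions independently from a positive distribution $p$ on $\mathcal T_{k_0}$ that depends only on size. With $\nu_0:=\nu-\nu(\emptyset)$, it returns [2, Definition 4.2]
$$\hat I(S)=\sum_{T\notin\mathcal T_{k_0}}\gamma_S(T)\nu_0(T)+\frac1{K'}\sum_{l=1}^{K'}\frac{\gamma_S(T_l)\nu_0(T_l)}{p(T_l)} .$$

**Theorem 4.6.** *For every choice of $k_0,p,K'$ using at most $K$ evaluations in total, the estimate $\frac1n\sum_S|\hat I(S)|$ has worst-case expected error $\gtrsim K^{-1/2}$. For SII and STI, this error is also $\gtrsim d^{-1}(1+K/d^s)^{-1/2}$.*

For SII and STI with $s\ge3$, the error thus stays at least of order $A_{\max}$ until $K$ reaches order $d^s$. MASS-IQ reduces it to any fixed fraction of $A_{\max}$ with a budget independent of $d$.

**Theorem 4.7.** *Let $s\ge2$.*

*(a) The minimax error for one bar $A_i^\pm$ is of order $\int((dv)^{s-1}+N)^{-1/2}d\rho$.*

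*(b) Suppose that $Z:=\int v^{-s/2}d\rho<\infty$, as for FSI and Banzhaf, and that $K\ge d^{s-1}$. One sample of at most $K$ evaluations yields estimates of all $2d$ bars, each with the optimal expected error $O((K\log d)^{-1/2})$.*

## 5 Limitations

Our results are worst-case statements for a fixed order and a polynomial budget. The constants in Lemma 4.4 are large, and we report no experiments. For STI, FSI and the n-Shapley values of [1], we treat only the top order. For SII and STI, we determine the cost of the total mass and of one bar, but not the cost of all bars from a shared sample.

## 6 Conclusion

We determined the minimax error for positive, negative and absolute interaction mass. For the SV and FSI, no algorithm reaches a small fraction of the trivial error with fewer than order $d^s/\log d$ evaluations. For SII and STI of order at least three, most of the error of summed SHAP-IQ estimates is avoidable, and the budget for a fixed fraction of the trivial error does not depend on $d$.

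**Future work.** The simultaneous approximation of all SII bars remains open. It would also be useful to combine the sampler of Theorem 4.7(b) with proxy models [8].

# Appendix

**Organisation of the Appendix.** Appendix A proves the lower bound of Theorem 4.1. Appendix B proves Lemmas 4.3 and 4.4 and the upper bound. Appendix C contains the remaining proofs.

## A Proof of Theorem 4.1: Lower Bound

Put $k:=2a+s+2$, and let $h_0\ge\max\{32,4k\}$ be a large constant. Define
$$h:=\min\Big\{\max\{h_0,\lceil N^{1/s}\rceil\},\ \Big\lfloor\frac d{8sC_\rho}\Big\rfloor\Big\},\qquad H:=h^s,\qquad\omega^2:=C_1(H+K\log H),$$
where $C_1\ge4$ is another large constant. For large $d$ we have $h\ge h_0$. Since $H\lesssim N$, we also have $\omega^2\lesssim N$.

### A.1 The Hard Games

Choose $s$ groups of $h$ blocks of features, with all blocks disjoint. Each block has a positive and a negative half of size $\ell:=\lfloor d/(2sh)\rfloor\ge d/(4sh)$. For a block $j$, let $Y_j(T)$ be the number of elements of $T$ in its positive half minus the number in its negative half.

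Let $\mathcal J$ consist of the $H$ sets that contain exactly one block from each group. For $\theta\in\mathbb R^{\mathcal J}$ and $z\in\{\pm1\}^{sh}$, put
$$Q(z):=\sum_{J\in\mathcal J}\theta_Jz_J,\qquad z_J:=\prod_{j\in J}z_j,\qquad g(z):=\sin Q(z).$$
Given $T$, let $z_j=\operatorname{sgn}Y_j(T)$ if $Y_j(T)\neq0$, and let the other $z_j$ be independent uniform signs. Define
$$\bar\nu(T):=\mathbf 1(T\in\mathcal T_k)\,\mathbb E\,g(z).$$
The random game $\nu$ vanishes outside $\mathcal T_k$. On $\mathcal T_k$, its values are independent signs with means $\bar\nu(T)$.

This rounding hardly changes the scores. For $T\in\mathcal T_k$, the size $t=|T\setminus S|$ lies in $[k-s,d-k]$, so $m(t)\le\binom{d-s}{t}^{-1}\lesssim d^{-2a-2}$. Since $\sum_T|\gamma_S(T)|=2^s$,
$$\mathbb E|I_\nu(S)-I_{\bar\nu}(S)|\le\Big(\sum_{T\in\mathcal T_k}\gamma_S(T)^2\Big)^{1/2}\lesssim d^{-a-1}. \tag{5}$$

**Lemma A.1.** *Let $\hat g$ denote the Fourier coefficients of $g$ under the uniform measure. There is a number $\kappa$, independent of $\theta$, such that*
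$$A(\bar\nu)=2A^\pm(\bar\nu)=\frac\kappa H\sum_{J\in\mathcal J}|\hat g(J)|\qquad\text{and}\qquad\frac\kappa\omega\gtrsim\Phi(K).$$

*Proof.* For any set $J$ of blocks, let $\beta_J(T):=\mathbf 1(T\in\mathcal T_k)\prod_{j\in J}\operatorname{sgn}Y_j(T)$, with $\operatorname{sgn}0=0$. Then $\bar\nu=\sum_J\hat g(J)\beta_J$. Negating all variables of one group negates $g$, so $\hat g(J)=0$ unless $J$ meets every group.

Exchanging the two halves of a block $j\in J$ negates $\beta_J$. By symmetry of the index, $\sum_SI_{\beta_J}(S)=0$, and $I_{\beta_J}(S)=0$ whenever $S$ misses a block of $J$. As $|S|=s$, only sets $J\in\mathcal J$ contribute, and each $S$ receives a contribution from at most one of them. This proves the identities with
$$\kappa:=\frac Hn\sum_S|I_{\beta_J}(S)|,$$
which by symmetry is the same for all $J\in\mathcal J$.

To bound $\kappa$, consider the sets $S$ with one feature in each block of $J$. Give each such set the product of the signs of the halves it meets. The signed sum of the functions $\eta^x_S$ is $v^{-s}\prod_{j\in J}Y_j$. Hence, by (2),
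$$\kappa\ge\Big(\frac hd\Big)^s\int v^{-s}\,\mathbb E_x\Big[\mathbf 1(T\in\mathcal T_k)\prod_{j\in J}|Y_j|\Big]d\rho .$$

Suppose that $dv\ge h$, so that $\ell v\ge1/(4s)$. Each $Y_j$ is a sum of $\ell$ independent symmetric variables in $\{-1,0,1\}$ with variance $2v$. Therefore $\mathbb EY_j^2=2\ell v$ and $\mathbb EY_j^4\le2\ell v+3(2\ell v)^2\lesssim(\ell v)^2$. Hölder's inequality gives $\mathbb E|Y_j|\gtrsim\sqrt{\ell v}$.

At least $d/2$ features lie outside the blocks of $J$. Among them, the numbers inside and outside $T$ are binomial with means at least $h/2$. By Chebyshev's inequality, both numbers are at least $h/4\ge k$ with probability at least $1-16/h\ge1/2$. This event and the variables $Y_j$, $j\in J$, are mutually independent. Thus
$$\kappa\gtrsim\sqrt H\int_{dv\ge h}(dv)^{-s/2}d\rho. \tag{6}$$

Applying (1) with $\delta=1/(2C_\rho)$ and $u=2C_\rho h/d\le1/4$ gives
$$\rho(dv\le h)\le\rho(h<dv\le2C_\rho h). \tag{7}$$
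If the first term attains the minimum defining $h$, then $H\asymp N$. By (7) and (6),
$$\Phi(K)\le\frac{\rho(dv\le h)}{\sqrt N}+\int_{dv>h}(dv)^{-s/2}d\rho\lesssim\int_{dv\ge h}(dv)^{-s/2}d\rho\lesssim\frac\kappa\omega .$$
Otherwise $h\asymp d$. Since (7) implies $\rho(dv>h)\ge1/2$, (6) gives $\kappa\gtrsim1$. Hence $\kappa/\omega\gtrsim N^{-1/2}\ge\Phi(K)$. ∎

### A.2 The Two Priors

Let $q(u):=c\,(\sin(u/4)/u)^2$, with $c$ chosen so that $w:=q^2$ is a probability density. The Fourier transform of $q$ is nonnegative and supported on $[-\frac12,\frac12]$. Hence $\hat w(\xi):=\int w(u)e^{\mathrm i\xi u}du$ is nonnegative and supported on $[-1,1]$. In particular $\hat w(2)=0$, so
$$w_\pm(u):=w(u)(1\pm\cos2u)$$
are probability densities. Their second moments are at most a finite absolute constant $V$.

Let $\mu_\pm:=\int|u|w_\pm(u)\,du$. The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\xi^{-2}d\xi$ and Fubini's theorem give
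$$\Delta:=\mu_--\mu_+=\frac2\pi\int_1^3\frac{\hat w(\xi-2)}{\xi^2}\,d\xi>0 .$$
Under the prior $\mathbb P_\pm$, the variables $\omega\theta_J$ are independent with density $w_\pm$.

**Lemma A.2.** *For every adaptive test making at most $K$ evaluations, the acceptance probabilities under $\mathbb P_+$ and $\mathbb P_-$ differ by at most $2He^{-\omega^2/(2K)}\le1/2$.*

*Proof.* We may assume that the test is deterministic, never repeats an evaluation, and evaluates only coalitions in $\mathcal T_k$. Change the prior one coordinate at a time. It suffices to bound the effect of changing the law of one $\theta_J$, with the other coordinates fixed.

Write $Q=\theta_Jz_J+Q'$. For $T\in\mathcal T_k$,
$$\bar\nu(T)=\mathbb E[z_J\cos Q']\sin\theta_J+\mathbb E[\sin Q']\cos\theta_J=r_T\cos(\theta_J-\phi_T),$$
where $\phi_T$ is real and $0\le r_T\le1$ by Jensen's inequality. The acceptance probability $F(\theta_J)$ is a sum, over the accepting leaves of the decision tree, of products of factors $(1\pm\bar\nu(T))/2$. It is therefore an entire function of $\theta_J$.

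For $\zeta\in\mathbb C$ and $0\le r\le1$,
$$\frac{|1+r\cos\zeta|+|1-r\cos\zeta|}2\le\cosh(\operatorname{Im}\zeta).$$
Indeed, the left side is convex in $r$ and equals $1$ at $r=0$. At $r=1$ it equals $|\cos(\zeta/2)|^2+|\sin(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta)$. Induction on the depth of the tree now gives
$$|F(\zeta)|\le\cosh(\operatorname{Im}\zeta)^K\le e^{K(\operatorname{Im}\zeta)^2/2}.$$

The change in acceptance probability is $2\operatorname{Re}\int F(u/\omega)\,q(u)^2e^{2\mathrm iu}du$. The integrand is entire and is $O(|u|^{-4})$ in horizontal strips, so we may shift the contour to $\operatorname{Im}u=y>0$. By Plancherel's theorem and the support of the Fourier transform of $q$, we have $\int|q(u+\mathrm iy)|^2du\le e^{y}$. The change is therefore at most
$$2\exp\Big(\frac{Ky^2}{2\omega^2}+y-2y\Big)$$
in absolute value. Take $y=\omega^2/K$ and sum over the $H$ coordinates. The result is at most $2H^{1-C_1/2}\le1/2$. ∎

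### A.3 Separation of the Masses

Bonami's lemma states that $\|Q\|_4\le3^{s/2}\|Q\|_2$ for polynomials of degree at most $s$ on the uniform cube [20, Chapter 9]. Together with Parseval's identity and $|\sin Q-Q|\le Q^2$, it gives
$$\frac1H\sum_{J\in\mathcal J}|\hat g(J)-\theta_J|\le\frac{\|\sin Q-Q\|_2}{\sqrt H}\le\frac{3^s}{\sqrt H}\sum_J\theta_J^2 .$$
The average of the $|\omega\theta_J|$ has mean $\mu_\pm$ and variance at most $V/H$. By Lemma A.1 and (5),
$$\mathbb E_\pm\Big|A(\nu)-\frac{\kappa\mu_\pm}\omega\Big|\le\frac\kappa\omega\Big(\sqrt{\frac VH}+\frac{3^sV\sqrt H}\omega\Big)+O(d^{-a-1}).$$
Choose $h_0$ and $C_1$ so that the bracket is at most $\Delta/100$. Since $\kappa/\omega\gtrsim\Phi(K)\gtrsim d^{-a}$, the last term is at most $\kappa\Delta/(100\omega)$ for large $d$.

Suppose that an algorithm has expected error at most $\kappa\Delta/(100\omega)$ on every game. Compare its output with the midpoint of $\kappa\mu_+/\omega$ and $\kappa\mu_-/\omega$. By Markov's inequality, this test errs with probability at most $0.06$ under either prior, which contradicts Lemma A.2. Hence $R(K)\gtrsim\kappa/\omega\gtrsim\Phi(K)$. For $A^\pm$, replace $\kappa$ by $\kappa/2$. ∎

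## B Proof of Theorem 4.1: Upper Bound

### B.1 Proof of Lemma 4.3

A product of a $\mathrm{Poisson}(\lambda)$ number of independent copies of an integrable variable $G$ has mean $\exp(\lambda(\mathbb EG-1))$. This gives $\mathbb EP(\xi)$.

Let $\Sigma:=\mathbb EXX^\top$. Apply the same formula to $G=(1+\mathrm i\xi X_j/\lambda)(1-\mathrm i\xi X_{j'}/\lambda)$. The covariance of the $j$-th and $j'$-th products is then
$$e^{\mathrm i\xi(\theta_j-\theta_{j'})}\big(e^{\xi^2\Sigma_{jj'}/\lambda}-1\big).$$
The $r$-th entrywise power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes r}$, so its operator norm is at most $1$. Expanding the exponential shows that the covariance matrix has norm at most $e^{\xi^2/\lambda}-1$. The bound for the average follows. ∎

### B.2 Proof of Lemma 4.4

We have $K^{1/a}/4\le\tau\le K^2$, so $\tau$ is large when $K_0$ is. Let $B:=\bigcup_jS_j$ and $b:=|B|=sM\le d/2$. Split $\{dv\le\tau\}$ into the *outer* region $dv\le\tau^{7/8}$, of mass $W_1$, and the remaining *inner* region, of mass $W_2$. A region of mass zero is omitted. By (1), $MW_1^2\le C_\rho^2W^2$.

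**Outer region.** Draw $x$ from $\rho$ conditioned on this region, and draw $j\in\{1,\dots,M\}$ uniformly. Draw $T$ with inclusion probability $1/2$ on $S_j$ and $x$ elsewhere. Let $X'$ have $j$-th coordinate $MW_1\nu(T)\eta_{S_j}^{1/2}(T)$ and all other coordinates zero.

By (2), the mean of each coordinate $X'_j$ is the integral of $\partial_{S_j}f(x\mathbf 1)$ over the region. The second moment matrix is diagonal, with entries at most $4^sMW_1^2\lesssim W^2$.

**Inner region.** Put $r:=16a$. Fix distinct nodes $y_0,\dots,y_r\in[\frac14,\frac34]$ with Lagrange basis polynomials $\Lambda_0,\dots,\Lambda_r$. Draw $x$ from $\rho$ conditioned on the region, and draw $e\in\{0,\dots,r\}$ uniformly. Draw $T$ with inclusion probability $y_e$ on $B$ and $x$ elsewhere. For all $j$, put
$$X''_j:=(r+1)W_2\,\Lambda_e(x)\,\nu(T)\,\eta_{S_j}^{y_e}(T).$$
Given $x$ and $e$, the functions $\eta_{S_j}^{y_e}$ are orthogonal with bounded norms. As $|\nu|\le1$, the second moment matrix of $X''$ has norm $O(W^2)$.

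Set $X:=(X'+X'')/\sigma$, where $\sigma\ge2^sW$ is a sufficiently large constant multiple of $W$. Then $|\theta(S)|\le1$ and $\mathbb E[XX^\top\mid\text{batch}]\preceq\mathrm{Id}$.

**Bias.** By (2) and (3), the mean of $X_j''/W_2$, given the batch and $x$, is
$$\sum_{U\subseteq B\setminus S_j}v^{-(s+|U|)/2}\,\hat\nu_x(S_j\cup U)\sum_{e=0}^r\Lambda_e(x)(y_e-x)^{|U|}.$$
The inner sum is $1$ for $U=\emptyset$, vanishes for $1\le|U|\le r$, and is uniformly bounded otherwise. The term $U=\emptyset$ is exactly $\partial_{S_j}f(x\mathbf 1)$.

By (3), the average of $|\hat\nu_x|$ over all sets of size $s+u$ is at most $\binom d{s+u}^{-1/2}$. Since the batch is uniform, the other terms have expected total absolute value at most a constant times
$$\sum_{r<u\le b-s}\frac{b^u}{u!}\,v^{-(s+u)/2}\binom d{s+u}^{-1/2}\lesssim\sum_{u>r}\Big(\frac{2b}{\sqrt{dv}}\Big)^u .$$
Here we used $\binom d{s+u}\ge(d/2)^{s+u}/(s+u)!$, the bound $(s+u)!\le2^{s+u}s!\,u!$, and $dv\ge1$. In the inner region,
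$$2b/\sqrt{dv}\le2s\tau^{-3/16}\le\tau^{-1/8}\le1/2 .$$
The sum is therefore $O(\tau^{-2a})=O(K^{-2})=O(1/N)$. Integrating over the region and dividing by $\sigma$ completes the proof. ∎

### B.3 Error of MASS-IQ

If $K\le K_0$, then $A(\nu)\lesssim\Phi(K)$ by (4), so the answer $0$ suffices. Assume that $K>K_0$.

**Truncation.** The region $dv>\tau$ is either empty or satisfies $(dv)^s>N$. By (4), discarding it changes each of $A$ and $A^\pm$ by $O(\Phi(K))$. This settles the case $W=0$. On the retained region $(dv)^s\le N$, so $\sigma/\sqrt N\lesssim\Phi(K)$. It remains to show that MASS-IQ estimates
$$\frac1n\sum_S\psi(\theta(S))=\sum_\xi c_\xi\varphi(\xi),\qquad\varphi(\xi):=\frac1n\sum_Se^{\mathrm i\xi\theta(S)},$$
with expected error $O(N^{-1/2})$.

**Budget.** The number $M$ lies between two positive powers of $K$. Hence $4^L\asymp N$, and $L+1\le M^{1/8}$ when $K_0$ is large. The total number of vectors drawn is Poisson with mean
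$$\sum_ln_l\lambda_l\le\frac{2\cdot4^L}{\log M}\Big(\frac43+(L+1)M^{-1/4}\Big)\le\frac K4 .$$
It exceeds $K/2$ with probability $e^{-\Omega(K)}$. Returning $0$ in that event adds $O(N^{-1/2})$ to the expected error. We may therefore analyse the estimator without this rule.

**Accuracy.** Fix a frequency $\xi$ of level $l$. For one batch, $P(\xi)-\varphi(\xi)$ is the sum of three terms:
$$P(\xi)-\frac1M\sum_je^{\mathrm i\xi\tilde\theta_j},\qquad\frac1M\sum_j\big(e^{\mathrm i\xi\tilde\theta_j}-e^{\mathrm i\xi\theta(S_j)}\big),\qquad\frac1M\sum_je^{\mathrm i\xi\theta(S_j)}-\varphi(\xi).$$

- The first is centred. Its variance is at most $M^{-1/2}$ by Lemma 4.3, since $\xi^2/\lambda_l\le\frac12\log M$.
- The second has expected modulus $O(2^l/N)$ by Lemma 4.4.
- The third is centred with variance $O(1/M)$. Indeed, two independent uniform $s$-sets intersect with probability at most $s^2/d$, so distinct summands have covariance $O(1/d)$.

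Averaging over the $n_l$ independent batches gives
$$\mathbb E|\hat\varphi(\xi)-\varphi(\xi)|\lesssim\frac{M^{-1/4}}{\sqrt{n_l}}+\frac{2^l}N\le2^l\Big(2^{-L}M^{-1/8}+\frac1N\Big).$$
The numbers $|c_\xi|$ sum to $O(2^{-l})$ on level $l$, and to $O(2^{-L})$ over $|\xi|>2^L$. The total expected error is thus
$$\lesssim(L+1)\big(2^{-L}M^{-1/8}+N^{-1}\big)+2^{-L}\lesssim N^{-1/2}.$$
No choice of coalition depends on an observed value, so the algorithm is non-adaptive. ∎

## C Remaining Proofs

### C.1 Proof of Corollary 4.2

By (4), $R(3)\le A_{\max}\lesssim\Phi(3)$, so $A_{\max}\asymp\Phi(3)$.

For the SV, FSI and Banzhaf, $Z=\int v^{-s/2}d\rho$ is finite, and
$$(d^s+N)^{-1/2}\le\Phi(K)\le\min\{Zd^{-s/2},N^{-1/2}\}.$$
For SII and STI, the density of $\rho$ is bounded above on $(0,1)$ and bounded away from zero on $(0,\frac12]$. Hence
$$\Phi(K)\asymp\frac1d\int_0^d\frac{dt}{\sqrt{t^s+N}} .$$
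Splitting the integral at $\min\{N^{1/s},d\}$ gives the stated rates. The last column follows by solving for $K$ in $N=K\log K$. ∎

### C.2 Proof of Theorem 4.6

Since $\binom d{a+1}>d^a\ge K$, we have $k_0\le a+1<k=2a+s+2$. Let $\nu$ consist of independent uniform signs on $\mathcal T_k$ and vanish elsewhere. Then $\nu_0=\nu$, and the deterministic part of $\hat I(S)$ vanishes. As in (5), $\mathbb EA(\nu)\lesssim d^{-a-1}$.

Fix $S$ and a family $\mathcal F\subseteq\mathcal T_k$. Let $Y$ count the samples in $\mathcal F$, and put
$$\zeta_l:=\mathbf 1(T_l\in\mathcal F)\frac{|\gamma_S(T_l)|}{K'p(T_l)} .$$
Condition on the samples. Repeated samples only increase the sum of the squared coefficients of the random signs. Khintchine's inequality and Cauchy–Schwarz therefore give
$$\mathbb E_\nu|\hat I(S)|\gtrsim\Big(\sum_l\zeta_l^2\Big)^{1/2}\ge\frac{\sum_l\zeta_l}{\sqrt{\max(Y,1)}} .$$
Given any value $T_l\in\mathcal F$, the mean of $Y$ is at most $1+Kp(\mathcal F)$. By Jensen's inequality,
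$$\mathbb E|\hat I(S)|\gtrsim\frac{\sum_{T\in\mathcal F}|\gamma_S(T)|}{\sqrt{1+Kp(\mathcal F)}} .$$

First take $\mathcal F=\mathcal T_k$. The numerator is at least $\int\mathbb P(k\le\mathrm{Bin}(d-s,x)\le d-k)\,d\rho$, which tends to $1$. This gives the bound $K^{-1/2}$.

Next take $\mathcal F=\{T\supseteq S:|T|=k\}$. Because $p$ depends only on size, $p(\mathcal F)\le(k/d)^s$. The numerator is $\binom{d-s}{k-s}m(k-s)$, which is of order $1/d$ for SII and STI. This gives the second bound.

Both bounds are $\gtrsim d^{-a}$ and so dominate $\mathbb EA(\nu)$. Average over $S$, and fix a game whose error is at least the mean. ∎

### C.3 Proof of Theorem 4.7

**(a)** We use the recursion of [3, 19], also exploited in [9]. On $D\setminus\{i\}$, define $\nu'(T):=\frac12(\nu(T\cup\{i\})-\nu(T))$. Then $I_\nu(S'\cup\{i\})=2I_{\nu'}(S')$, where the right side is the index of order $s-1$ with the same $\rho$. Thus $A_i^\pm(\nu)=2A^\pm(\nu')$, and one evaluation of $\nu'$ costs two evaluations of $\nu$.

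Conversely, every game $\nu'$ arises from $\nu(T):=(2\cdot\mathbf 1(i\in T)-1)\,\nu'(T\setminus\{i\})$. One evaluation of this $\nu$ costs one evaluation of $\nu'$.

Now apply Theorem 4.1 at order $s-1$. Changing $K$ or $d$ by a constant factor changes $\Phi$ by at most a constant factor. For $K<6$, the answer $0$ suffices by (4).

**(b)** Draw $x$ from the probability measure $Z^{-1}v^{-s/2}d\rho$, and then draw $T$ with inclusion probability $x$. For each $i$, the vector $X:=(\nu(T)\chi_S^x(T))_{S\ni i}$ has mean $(I_\nu(S)/Z)_{S\ni i}$, with entries in $[-1,1]$. By orthonormality, $\mathbb EXX^\top\preceq\mathrm{Id}$. Its dimension is $M':=\binom{d-1}{s-1}\ge d-1$.

Use one Poisson sample with $\lambda=K/2$ for all $i$. Return zeros if its size exceeds $K$, which has probability $e^{-\Omega(K)}$. Otherwise put $\Xi:=\lfloor(\frac12\lambda\log M')^{1/2}\rfloor$, and estimate each bar by $Z\operatorname{Re}\sum_{|\xi|\le\Xi}c_\xi P(\xi)$.

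For $|\xi|\le\Xi$ we have $e^{\xi^2/\lambda}-1\le\xi^2\sqrt{M'}/\lambda$. By Lemma 4.3, the expected error is
$$\lesssim\frac1\Xi+\frac{(M')^{-1/4}}{\sqrt K}\sum_{\xi=1}^{\Xi}\frac1\xi+e^{-\Omega(K)}\lesssim\frac1{\sqrt{K\log d}} .$$
For $K\ge d^{s-1}$, this matches the lower bound in part (a). ∎
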